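# Turning Training Margins into Class-Wise Accuracy via Priority Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on class-balanced data can be accurate on average and still fail on individual classes. Margin regularization responds by enlarging margins and shrinking feature spread. We determine what these quantities guarantee for each class when the number of classes $K$ far exceeds the number $N$ of examples per class. We introduce *priority decoding*, a randomized replacement for the argmax that is fitted on held-out data. It applies to any linear head on fixed features, with weights and features of norm at most one. If each class's training features lie in a ball of radius $s$, every class with training margin $\gamma_k\le s$ obtains test accuracy at least $\gamma_k/s-o(1)$ with high probability, for fixed $s$ and $N\gg\ln K$. No distributional assumption is needed.

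The leading constant is optimal. For separable classes with fixed margin $\gamma$ and radius $s$, with $L=\lfloor s/\gamma\rfloor\ge8$ and $\ln K\ll N\le K^{o(1)}$, the minimax worst-class accuracy is asymptotically between $1/L$ and $1/(L-6)$. In the same regime, taking the argmax of a large-margin interpolating head guarantees only zero. We also treat learned encoders and general $p$-norms with $2\le p<\infty$.

## 1 Introduction

Balanced training data do not produce balanced accuracy. On ImageNet, the per-class accuracies of a ResNet-50 range from 100% to 16%, and the hard classes have the more dispersed features (Cui et al., 2024; Zhu et al., 2026). The method MR² of Zhu et al. (2026) therefore gives dispersed classes larger margins and penalizes within-class distances. It works well empirically, but its main guarantee concerns the overall error. This leaves the motivating question open: **what accuracy do margin and spread guarantee to every individual class?**

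The difficulty is that each class competes with $K-1$ weight vectors and has only its own examples to constrain them. The confusion-matrix bounds of Morvant et al. (2012) and Jin et al. (2025) require more than $8K$ examples per class. For the argmax, such a requirement is real. With $\ln K\ll N\ll K$, every learner that fits the training set with a fixed margin can lose almost all of some class, even on separable data (Theorem 3(c)).

We show that the lost class can be recovered from the same logits. The classes can be ordered so that each keeps its training margin, at test time, against all classes ahead of it. When the logits are read in this order, the true class sets a new record by that margin. Compactness keeps this record within $s$ of the largest logit, so only about $s/\gamma$ labels qualify.

For linear heads on fixed features, with all norms at most one, this gives three results.

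1. **Training margins transfer to every class.** For $N\gg\ln K$, the probability that our decoder assigns to the true label dominates, up to a vanishing error, the class's distribution of training margins divided by $s$ and capped at one (Theorem 1). This holds for any training algorithm and any distribution. Training points outside the class's ball of radius $s$ are not counted.
2. **The leading constant is sharp.** For separable classes with fixed $L=\lfloor s/\gamma\rfloor\ge8$ and $\ln K\ll N\le K^{o(1)}$, the best worst-class accuracy is asymptotically between $1/L$ and $1/(L-6)$. Lists of $L$ labels cover every class, while lists of $L-7$ labels cannot (Theorems 2 and 3).
3. **The same ratio prices the trade-off.** In that regime, each point of guaranteed worst-class accuracy, up to $1/L$, costs between $L-7$ and $L-1$ points of guaranteed overall accuracy. When $\gamma\le s<2\gamma$, every class can reach accuracy $1-o(1)$.

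## 2 Related Work

**Class-sensitive margin bounds.** Cao et al. (2019), Cortes et al. (2025) and Zhu et al. (2026) choose class-dependent margins by minimizing a bound on an averaged error. For averaged errors, the dependence on $K$ can be mild (Lei et al., 2019). Zhu et al. also state a per-class bound in a remark, with a complexity term computed from the true-class logit alone. Theorem 3(c) shows that the competing logits cannot be left out of such a bound.

**Worst-class guarantees.** Besides the confusion-matrix bounds above, Saito et al. (2023) bound the worst-class error using the complexity of the whole multi-class family on the sample of one class. Collaborative learning controls every distribution through adaptive sampling (Blum et al., 2017), and limited adaptivity has a polynomial cost (Haghtalab et al., 2025). Our sample is balanced and fixed in advance.

**Prediction sets.** Class-conditional conformal prediction covers every class (Vovk, 2012), but its sets can be large when there are many classes (Ding et al., 2023; Shi et al., 2024). We bound the set size at every input by a training statistic. The link between lists of size $L$ and accuracy $1/L$ is familiar from multi-class boosting (Brukhim et al., 2023; Bressan et al., 2024).

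## 3 Method

**Setup.** There are $K\ge2$ classes with distributions $\mathbb P_1,\dots,\mathbb P_K$. Until Section 4.4 the encoder is fixed, and we identify an input with its feature $x\in\mathbb R^d$, where $\|x\|\le1$ in the Euclidean norm. A *head* has logits $f_k(x)=w_k^\top x$ with $\|w_k\|\le1$. No bound depends on $d$.

An *$\ell$-label predictor* maps $x$ to $\pi(x)\in[0,1]^K$ with $\sum_k\pi_k(x)\le\ell$. Its accuracy on class $k$ is
$$\mathrm{acc}_k=\mathbb E_{x\sim\mathbb P_k}\,\pi_k(x).$$
Lists of at most $\ell$ labels are a special case. Unless stated otherwise $\ell=1$, which describes a randomized classifier.

**Notations.** Each class supplies $n$ training and $n$ held-out examples, all independent, with empirical measures $\widehat{\mathbb P}_k$ and $\widehat{\mathbb P}'_k$. From the training examples alone, any procedure produces a head $f$, a radius $s>0$ and centers $z_1,\dots,z_K$. Write
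$$\gamma_f(x,k)=f_k(x)-\max_{j\ne k}f_j(x),\qquad F(x)=\max_j f_j(x).$$
The *margin profile* of class $k$ is
$$G_k(\theta)=\widehat{\mathbb P}_k\big(\gamma_f(x,k)\ge\theta,\ \|x-z_k\|\le s\big),\qquad 0<\theta\le s.$$
Taking $s=1$ and $z_k=0$ makes the second condition vacuous.

**Priority order.** For $k\in S\subseteq[K]$, define the *lead* of $k$ in $S$ by
$$J_S(x,k)=f_k(x)-\max\Big\{F(x)-s,\ \max_{j\in S\setminus\{k\}}f_j(x)\Big\},$$
where an empty maximum is $-\infty$. Given a tolerance $\eta\in(0,1]$, the *deficit* measures how far held-out leads fall short of training margins:
$$D_S(k)=\sup_{0<\theta\le s}\Big[G_k(\theta)-\widehat{\mathbb P}'_k\big(J_S(x,k)\ge\theta-4\eta\big)\Big].\tag{1}$$

Start with $S=[K]$. Remove the class of smallest deficit, breaking ties by index, and place it in the last free position of the order. Recompute the deficits and repeat until $S$ is empty. Let $S(k)$ be the set from which $k$ was removed. It consists of $k$ and the classes ahead of it.

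**Priority decoding.** Draw $U$ uniformly from $[0,s]$, and predict the first class in the order whose logit is at least $F(x)-U$. Class $k$ is then predicted with probability
$$\pi_k(x)=\frac{\max\{J_{S(k)}(x,k),\,0\}}{s}.\tag{2}$$
The numerators are the increments of a running maximum that rises from $F(x)-s$ to $F(x)$, so the probabilities sum to one.

### 3.1 Discussion with Existing Work

**Margin regularization.** The two conditions in $G_k$ correspond to the two losses of MR². Its logit loss targets the margin. Its hard representation loss vanishes when squared within-class distances are at most $2\bar s$, and Jung's theorem then places each class in a ball of radius $s=\sqrt{\bar s}$. Priority decoding can be applied after such training.

**Borrowed ingredients.** The order is a version of the smallest-last order of Matula and Beck (1983). Repeatedly removing distributions that are already well served is an idea of Blum et al. (2017). Choosing the first label above a random threshold resembles the rounding of Călinescu et al. (2000). The new steps are to combine these with a margin bound for all subsets of classes, to obtain the window width $s$, and to match its constant from below.

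## 4 Theoretical Analysis

We first prove the guarantee for priority decoding and then compare it with arbitrary learners. All proofs are in Appendix A.

### 4.1 Preliminaries

Fix $\delta\in(0,1)$ and put
$$T=\lceil\eta^{-2}\rceil,\qquad \varepsilon=\sqrt{\frac2n\Big((2T+3)\ln(5nK)+\ln\frac3\delta\Big)}.$$
If $n\ge\ln(nK/\delta)$, the choice $\eta=(\ln(nK/\delta)/n)^{1/4}$ gives $\varepsilon=O(\eta)$.

The first lemma is the source of the sharp constant.

**Lemma 1 (anchor point).** *Let $B$ be a finite nonempty subset of a normed space. Suppose $\mathbb E\|X-\mathbb EX\|\le s$ for every random vector $X$ with values in $B$. Then for every linear functional $w$ there is $c\in\operatorname{conv}B$ such that*
$$\|x-c\|\le s+w^\top(x-c)\quad\text{for all }x\in B.$$
*The hypothesis holds if $B$ lies in a Euclidean ball of radius $s$.*

The next lemma is standard. Part (a) is the perceptron covering argument of Zhang (2002), and part (b) is due to Maurey (Pisier, 1981).

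**Lemma 2 (sparse approximation).** *Let $x_1,\dots,x_m$ lie in the Euclidean unit ball.*

*(a) For every $\|w\|\le1$ there is a sum $\tilde w$ of $T$ vectors from $\{0,\pm\eta x_1,\dots,\pm\eta x_m\}$ with $|(w-\tilde w)^\top x_i|\le\eta$ for all $i$.*

*(b) Every point of their convex hull is within $\eta$ of an average of $T$ of the points, with repetitions allowed.*

### 4.2 Priority Decoding Transfers Margins to Every Class

A set $S$ of classes has $|S|$ weight vectors and $n|S|$ training examples. Its average deficit is therefore small, whatever its size.

**Lemma 3 (a bound for every subset of classes).** *With probability at least $1-\delta/2$, every nonempty $S\subseteq[K]$ satisfies*
$$\sum_{k\in S}D_S(k)\le|S|\,\varepsilon.$$

In particular, each step of the ordering finds a class with deficit at most $\varepsilon$. This gives the main guarantee.

**Theorem 1 (class-wise margin transfer).** *For any class distributions on the unit ball and any procedure for training the head, with probability at least $1-\delta$, priority decoding satisfies*
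$$\mathbb P_k\Big(\pi_k(x)\ge\frac{\theta-4\eta}{s}\Big)\ \ge\ G_k(\theta)-2\varepsilon$$
*simultaneously for all $k\in[K]$ and $\theta\in(0,s]$.*

**Corollary 1 (accuracy and lists).** *On the same event, the following hold for all $k$.*

*(a) The accuracy satisfies*
$$\mathrm{acc}_k\ge\frac1s\int_0^sG_k(\theta)\,d\theta-\frac{4\eta}s-2\varepsilon.$$
*If all training points of class $k$ lie within $s$ of $z_k$ and have margin at least $\gamma_k\in(0,s]$, the first term is at least $\gamma_k/s$.*

*(b) For $4\eta<\theta\le s$, the list $\{j:\pi_j(x)\ge(\theta-4\eta)/s\}$ has at most $s/(\theta-4\eta)$ labels at every $x$. Its accuracy on class $k$ is at least $G_k(\theta)-2\varepsilon$.*

For unnormalized features $\phi(x)$, let
$$r_k^2=\|\hat{\boldsymbol\mu}_k\|^2+\|\hat{\mathbf s}_k\|^2$$
be the squared norm of the training mean plus the mean squared deviation. This is the statistic used by Zhu et al., and it equals the training average of $\|\phi(x)\|^2$ over class $k$.

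**Corollary 2 (each class's own scale).** *Let the encoder be fixed, with no bound on its norm, and let $\|w_j\|\le\Lambda$ for all $j$. Apply priority decoding to $\phi(x)/\|\phi(x)\|$ and $w_j/\Lambda$, with $s=1$, $z_j=0$ and $0/0=0$. With probability at least $1-\delta$, every class $k$ whose training points have unnormalized margin at least $\gamma_k>0$ satisfies*
$$\mathrm{acc}_k\ge\min\Big\{\frac23,\ \frac{\gamma_k}{\Lambda r_k}\Big\}-4\eta-2\varepsilon.$$

**Remark.** For fixed $\Lambda$, $r_k$ and total margin $\sum_k\gamma_k$, the smallest of these guarantees is maximized by $\gamma_k\propto(r_k^2)^{1/2}$, provided those margins can be achieved. The bound on overall error in Zhu et al. leads instead to the exponent $1/3$.

### 4.3 The Margin-to-Spread Ratio Is Optimal

Corollary 1 gives each class the share $\gamma_k/s$. We now show that classes whose shares sum to nearly one can be forced to divide a total accuracy of one. From here on, a *learner* is any algorithm that receives $N$ examples per class. It need not use a linear head.

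**Theorem 2 (accuracy budget).** *Let $M,b\ge2$ be integers with $1+b+\dots+b^{M-1}\le K$. Let $0<\gamma_1\le\dots\le\gamma_M$ satisfy*
$$\gamma_1+\dots+\gamma_M+6\gamma_M\le s\le1.$$
*There are disjoint sets of classes $V_1,\dots,V_M$ with $|V_h|=b^{h-1}$, and a random instance in sufficiently high dimension, with the following properties.*

*(a) Every feature has norm $s$. Some head has margin at least $\gamma_h$ on the support of each class in $V_h$, and at least $\gamma_M$ on the remaining classes.*

*(b) For any learner that outputs an $\ell$-label predictor, let $a_h$ be its expected accuracy averaged over $V_h$. Then*
$$\sum_{h=1}^Ma_h\le\ell+\frac{M^2N}{b-1}.$$

Let $\mathcal P_K(\gamma,s)$ consist of all instances on a Euclidean unit ball, of any dimension, in which each class is supported in a ball of radius $s$ and some head has margin at least $\gamma$ on every support. Call a pair $(A,a)$ of overall and worst-class accuracies *attainable* if there are learners with
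$$\mathbb E\Big[\frac1K\sum_k\mathrm{acc}_k\Big]\ge A-o(1),\qquad\mathbb E\Big[\min_k\mathrm{acc}_k\Big]\ge a-o(1),$$
uniformly over $\mathcal P_K(\gamma,s)$ as $K\to\infty$.

**Theorem 3 (the frontier).** *Fix $0<\gamma\le s\le1$, let $L=\lfloor s/\gamma\rfloor$, and let $K\to\infty$.*

*(a) If $N/\ln K\to\infty$, every pair with $0\le a\le A\le1-(L-1)a$ is attainable. Lists of $L$ labels attain worst-class accuracy $1$.*

*(b) If $L\ge8$ and $N=o(K^{1/(L-7)})$, every attainable pair satisfies $A\le1-(L-7)a$. Lists of $L-7$ labels cannot attain worst-class accuracy above $1-1/(L-6)$.*

*(c) Let $L\ge8$, $N/\ln K\to\infty$ and $N=o(K)$. Suppose a learner always returns a head with margin at least a fixed $\gamma_0\in(0,\gamma]$ on all its examples, and predicts by argmax. Then on some instance one class has expected accuracy $o(1)$.*

*(d) If $L\ge2$ and $N=o(\ln K)$, no $a>0$ is attainable.*

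Taking $A=a$ in (a) and (b) shows that, for $L\ge8$ and $\ln K\ll N\le K^{o(1)}$, the supremum $a^*$ of attainable worst-class accuracies satisfies
$$\frac1{\lfloor s/\gamma\rfloor}\ \le\ a^*\ \le\ \frac1{\lfloor s/\gamma\rfloor-6}.$$
Throughout this range, more data can change $1/a^*$ by at most six. Any larger improvement must come from a larger margin or a smaller spread. Part (c) covers every assignment of class-dependent margins that are bounded away from zero.

### 4.4 Learned Encoders and General Norms

Suppose now that the encoder is also learned from the training examples, within a family of maps into the unit ball. Assume that for any $2nK$ inputs there are at most $e^H$ maps into the unit ball such that each encoder is within $\eta$ of one of them at all these inputs.

**Proposition 1 (learned encoders).** *Replace $4\eta$ by $10\eta$ in (1). With probability at least $1-\delta$, for every $m$ and $\theta\in(0,s]$, the class $k$ in position $m$ satisfies*
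$$\mathbb P_k\Big(\pi_k(x)\ge\frac{\theta-10\eta}s\Big)\ge G_k(\theta)-2\varepsilon-\sqrt{\frac{2H}{nm}}.$$
*Consequently, for $\tau>0$ and $10\eta<\theta\le s$, there are lists of size at most $s/(\theta-10\eta)+2H/(n\tau^2)$ with accuracy at least $G_k(\theta)-2\varepsilon-\tau$ on every class.*

For other norms, the sharp constant changes. Let
$$\alpha_p=\sup\{\|X-\mathbb EX\|_p:\ \|X\|_p\le1\},$$
where $X$ ranges over real random variables. This constant was computed by Franchetti (1990). For example, $\alpha_2=1$ and $\alpha_3\approx1.096$. Our proof uses only its definition.

**Proposition 2 (general norms).** *Fix $2\le p<\infty$, $1/p+1/q=1$ and $0<\gamma\le1$. Consider all instances with fixed features satisfying $\|x\|_p\le1$ that are separated with margin $\gamma$ by weights with $\|w_k\|_q\le1$. Put $L=\lfloor\alpha_p/\gamma\rfloor$. If $N/\ln K\to\infty$, worst-class accuracy $1/L$ is attainable. If $L\ge28$ and $N=K^{o(1)}$, nothing above $1/(L-26)$ is attainable.*

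## 5 Conclusion

For bounded linear heads with many classes and $\ln K\ll N\le K^{o(1)}$, the ratio of margin to spread is, to leading order for small ratios, the accuracy that can be guaranteed to every class. The argmax does not deliver this guarantee, while priority decoding obtains it from the same logits. This gives a class-wise justification for both objectives of margin regularization and quantifies the worst-case trade-off with overall accuracy.

## References

- A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS, 2017.
- M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, M. Thiessen. Of dice and games: A theory of generalized boosting. arXiv:2412.08012, 2024.
- N. Brukhim, A. Daniely, Y. Mansour, S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. NeurIPS, 2023.
- G. Călinescu, H. Karloff, Y. Rabani. An improved approximation algorithm for multiway cut. JCSS, 2000.
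- K. Cao, C. Wei, A. Gaidon, N. Arechiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. NeurIPS, 2019.
- C. Cortes, A. Mao, M. Mohri, Y. Zhong. Balancing the scales: A theoretical and algorithmic framework for learning from imbalanced data. ICML, 2025.
- J. Cui et al. Classes are not equal: An empirical study on image recognition fairness. CVPR, 2024.
- T. Ding, A. Angelopoulos, S. Bates, M. Jordan, R. Tibshirani. Class-conditional conformal prediction with many classes. arXiv:2306.09335, 2023.
- C. Franchetti. The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. Boll. Un. Mat. Ital. B, 1990.
- N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.
- G. Jin, S. Wu, J. Liu, T. Huang, R. Mu. Enhancing robust fairness via confusional spectral regularization. ICLR, 2025.
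- Y. Lei, Ü. Dogan, D.-X. Zhou, M. Kloft. Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inf. Theory, 2019.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- D. Matula, L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. JACM, 1983.
- E. Morvant, S. Koço, L. Ralaivola. PAC-Bayesian generalization bound on confusion matrix for multi-class classification. ICML, 2012.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- Y. Saito, S. Matsuo, S. Uchida, D. Suehiro. Bounding the worst-class error: A boosting approach. arXiv:2310.14890, 2023.
- Y. Shi et al. Conformal prediction for class-wise coverage via augmented label rank calibration. arXiv:2406.06818, 2024.
- V. Vovk. Conditional validity of inductive conformal predictors. ACML, 2012.
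- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
- B. Zhu, K. Zhao, J. Cui, Q. Sun, Y. Zhou, X. Yang, H. Zhang. Reducing class-wise performance disparity via margin regularization. ICLR, 2026. arXiv:2602.00205.

## A Missing Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1.** For $c\in\operatorname{conv}B$ and a distribution $\mu$ on $B$, let
$$\Psi(c,\mu)=\mathbb E_\mu\big[\|X-c\|-w^\top(X-c)\big].$$
This function is continuous, convex in $c$ and linear in $\mu$, and both domains are compact and convex. The minimax theorem gives
$$\min_c\max_\mu\Psi(c,\mu)=\max_\mu\min_c\Psi(c,\mu)\le\max_\mu\Psi(\mathbb E_\mu X,\mu)\le s.$$
Taking $\mu$ to be a point mass proves the claim. If $B$ lies in a Euclidean ball with center $z$ and radius $s$, then $\mathbb E\|X-\mathbb EX\|^2\le\mathbb E\|X-z\|^2\le s^2$. ∎

**Lemma 2.** For (a), start with $\tilde w=0$. While some $u\in\{\pm x_i\}$ has $(w-\tilde w)^\top u>\eta$, add $\eta u$ to $\tilde w$. Each step lowers $\|w-\tilde w\|^2$ by more than $\eta^2$, so there are at most $T$ steps.

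For (b), write $c=\mathbb EX$ with $X$ supported on the given points. The average of $T$ independent copies has expected squared distance at most $1/T\le\eta^2$ from $c$. ∎

### A.2 Proof of Lemma 3

Generate the data by drawing $n$ independent pairs from each class. In each pair, a fair coin chooses the training point. Condition on the pairs, so that only the coins remain random.

**A finite family of tests.** Apply Lemma 2 to all $2nK$ points. There are at most $(5nK)^T$ possible sums $\tilde w$ and at most $(5nK)^T$ possible averages $\tilde c$. A *test* on $S$ chooses a sum $\tilde w_k$, an average $\tilde c_k$ and real numbers $\lambda_k,\nu_k$ for each $k\in S$. It sets $\chi_k(x)=1$ if
$$(\tilde w_k-\tilde w_j)^\top x\ge\lambda_k\ \text{ for all }j\in S\setminus\{k\},\qquad\text{and}\qquad\|x-\tilde c_k\|-\tilde w_k^\top x\le\nu_k,\tag{3}$$
and $\chi_k(x)=0$ otherwise.

Once the vectors are chosen, varying $\lambda_k$ and $\nu_k$ gives at most $(2n+1)^2$ patterns on the points of class $k$. Hence there are at most $(5nK)^{(2T+2)|S|}$ distinct tests on $S$, and this family does not depend on the coins.

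For a fixed test, $\sum_{k\in S}(\widehat{\mathbb P}_k\chi_k-\widehat{\mathbb P}'_k\chi_k)$ is a sum of $n|S|$ independent centered variables in $[-1/n,1/n]$. By Hoeffding's inequality, it exceeds $|S|\varepsilon$ with probability at most $e^{-n|S|\varepsilon^2/2}$. The union bound over sets and tests is at most
$$\sum_{m\ge1}\Big(K(5nK)^{2T+2}e^{-n\varepsilon^2/2}\Big)^m\le\sum_{m\ge1}(\delta/3)^m\le\delta/2.$$
Outside this event, all sets and tests satisfy
$$\sum_{k\in S}\big(\widehat{\mathbb P}_k\chi_k-\widehat{\mathbb P}'_k\chi_k\big)\le|S|\varepsilon.\tag{4}$$

**Choosing a test.** Fix $S$ and thresholds $\theta_k\in(0,s]$ for $k\in S$. Let $\tilde w_k$ approximate $w_k$ as in Lemma 2(a), and let $B_k$ be the set of training points counted by $G_k(\theta_k)$.

If $B_k$ is empty, choose $\nu_k$ so small that $\chi_k$ vanishes on the sample. Otherwise, let $c_k$ be the anchor from Lemma 1 for $B_k$ and $w_k$, and choose $\tilde c_k$ within $\eta$ of it. Set
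$$\lambda_k=\theta_k-2\eta,\qquad\nu_k=s-f_k(c_k)+2\eta.$$
At sample points, the approximations change each expression in (3) by at most $2\eta$. Thus $\chi_k=1$ on $B_k$, and in both cases $\widehat{\mathbb P}_k\chi_k\ge G_k(\theta_k)$.

**The test certifies a lead.** Let $x$ be a held-out point of class $k$ with $\chi_k(x)=1$. The first condition in (3) gives
$$f_k(x)-f_j(x)\ge\theta_k-4\eta\qquad\text{for }j\in S\setminus\{k\}.$$
The second gives
$$f_k(c_k)+\|x-c_k\|\le f_k(x)+s+4\eta.$$
Since $c_k\in\operatorname{conv}B_k$, it has margin at least $\theta_k$ against every other class, including those outside $S$. Hence, for all $j\ne k$,
$$f_j(x)\le f_j(c_k)+\|x-c_k\|\le f_k(c_k)-\theta_k+\|x-c_k\|\le f_k(x)+s-\theta_k+4\eta.$$
The final bound also holds for $j=k$, because $\theta_k\le s$. So $f_k(x)-(F(x)-s)\ge\theta_k-4\eta$, and therefore $J_S(x,k)\ge\theta_k-4\eta$.

Now (4) gives
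$$\sum_{k\in S}\Big[G_k(\theta_k)-\widehat{\mathbb P}'_k\big(J_S(x,k)\ge\theta_k-4\eta\big)\Big]\le|S|\varepsilon.$$
Take the supremum over each $\theta_k$. ∎

### A.3 Proofs of Theorem 1 and Its Corollaries

**Theorem 1.** On the event of Lemma 3, $D_{S(k)}(k)\le\varepsilon$ for every $k$. We must pass from $\widehat{\mathbb P}'_k$ to $\mathbb P_k$, although $S(k)$ depends on the held-out data.

Fix $k$, and run the ordering procedure with $k$ forbidden from removal. This produces $K$ nested sets, from $[K]$ down to $\{k\}$. They do not depend on the held-out examples of class $k$, since $D_S(j)$ does not use those examples when $j\ne k$. The actual run agrees with this run until it removes $k$. Hence $S(k)$ is one of these $K$ sets.

Condition on everything except the held-out examples of class $k$. For each of these sets $S$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that
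$$\sup_t\big|\widehat{\mathbb P}'_k(J_S(x,k)\ge t)-\mathbb P_k(J_S(x,k)\ge t)\big|\le\varepsilon$$
except with probability $2e^{-2n\varepsilon^2}$. The union bound over classes and sets is $2K^2e^{-2n\varepsilon^2}\le\delta/2$.

On both events, $\mathbb P_k(J_{S(k)}(x,k)\ge\theta-4\eta)\ge G_k(\theta)-2\varepsilon$ for all $k$ and $\theta$. Now apply (2). ∎

**Corollary 1.** Part (a) is trivial if $4\eta\ge s$. Otherwise,
$$\mathrm{acc}_k=\int_0^1\mathbb P_k(\pi_k(x)\ge u)\,du\ge\frac1s\int_{4\eta}^s\big(G_k(\theta)-2\varepsilon\big)\,d\theta,$$
and $G_k\le1$ gives the claim. Part (b) follows from Theorem 1 and $\sum_j\pi_j(x)=1$. ∎

**Corollary 2.** Put $\rho=\min\{2/3,\gamma_k/(\Lambda r_k)\}$. For a training point of class $k$, put $t=\|\phi(x)\|/r_k>0$. Its normalized margin is at least $\rho/t$. Since $t^3-3t+2\ge0$ and $3\rho/2\le1$,
$$\min\{1,\rho/t\}\ge\rho\,(3-t^2)/2.$$
The training average of $t^2$ is one. Hence $\int_0^1G_k\ge\rho$, and Corollary 1(a) applies. ∎

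### A.4 Proof of Theorem 2

**The classes.** Take a complete $b$-ary tree with levels $1,\dots,M+1$, the root being at level 1. Write $|u|$ for the level of $u$, and $u\preceq v$ if $u$ is an ancestor of $v$ or equals it. The nodes at level $h\le M$ are the classes in $V_h$. The leaves are the inputs.

Each internal node $v$ independently chooses a uniformly random child $v^+$, called its *heir*. Let $\mathrm{end}(u)$ be the leaf reached from $u$ by following heirs, with $\mathrm{end}(u)=u$ for a leaf. Class $v$ is uniform on the $b-1$ leaves
$$\{\mathrm{end}(u):\ u\text{ is a child of }v,\ u\ne v^+\}.$$

**Separating scores.** Give a node $u$ the length $\mathrm{len}(u)=\gamma_{|u|-1}$ if it is a child that is not an heir, and length zero otherwise. Put $t(v)=\sum_{u\preceq v}\mathrm{len}(u)$. Define
$$\beta_{v,u}=\mathrm{len}(u)\mathbf 1[u\preceq v]+2\gamma_{|v|}\big(\mathbf 1[u=v]-\mathbf 1[u=v^+]\big),\qquad g_v(x)=\sum_{u\preceq x}\beta_{v,u}.\tag{5}$$
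Thus $g_v(x)$ is the value of $t$ at the lowest common ancestor of $v$ and $x$, plus a *bonus* of $2\gamma_{|v|}$ if the path to $x$ passes through a non-heir child of $v$.

Let $x$ belong to a class $o$ at level $h$. Then $t(x)=t(o)+\gamma_h$ and $g_o(x)=t(o)+2\gamma_h$. Consider a class $v\ne o$.

- If $v$ gets no bonus, then $g_v(x)\le t(x)=t(o)+\gamma_h$.
- If $v$ gets a bonus, it is a strict ancestor of $o$, and $t(o)\ge t(v)+\gamma_{|v|}$. Hence $g_v(x)\le t(o)+\gamma_{|v|}\le t(o)+\gamma_h$.

The scores therefore have margin at least $\gamma_h$ at $x$.

**The embedding.** Put $\Sigma=\sum_{h=1}^M\gamma_h$ and $\gamma_{M+1}=\gamma_M$. With orthonormal vectors $e_u$, set
$$\phi(x)=\frac{s}{\sqrt{\Sigma+\gamma_M}}\sum_{u\preceq x}\sqrt{\gamma_{|u|}}\,e_u,\qquad w_v=\frac1{\sqrt{\Sigma+11\gamma_M}}\sum_u\frac{\beta_{v,u}}{\sqrt{\gamma_{|u|}}}\,e_u.$$
Then $\|\phi(x)\|=s$, and $\phi$ does not depend on the heirs.

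For $|v|=h$, we bound the terms of $\sum_u\beta_{v,u}^2/\gamma_{|u|}$ using the monotonicity of the margins. Here $\gamma_{i-1}$ is read as zero when $i=1$.

- A strict ancestor at level $i$ contributes at most $\gamma_{i-1}^2/\gamma_i\le\gamma_{i-1}$.
- The node $v$ contributes at most $(\gamma_{h-1}+2\gamma_h)^2/\gamma_h\le\gamma_{h-1}+8\gamma_h$.
- Its heir contributes $4\gamma_h^2/\gamma_{h+1}\le4\gamma_h$.

The total is at most $\sum_{i<h}\gamma_i+12\gamma_h\le\Sigma+11\gamma_M$, so $\|w_v\|\le1$. Moreover, $w_v^\top\phi(x)$ equals $g_v(x)$ multiplied by
$$\frac s{\sqrt{(\Sigma+\gamma_M)(\Sigma+11\gamma_M)}}\ge\frac s{\Sigma+6\gamma_M}\ge1.$$

Give each class outside the tree a new orthonormal direction $e_k$, a point mass at $se_k$, and the weight $e_k$. Its margin is $s$. Its logit on tree inputs is zero, which preserves their margins because $g_o(x)\ge2\gamma_h$. This proves (a).

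**The levels are indistinguishable.** In experiment $h$, draw the instance, the sample, a uniform class in $V_h$, and a test leaf $x$ from that class. Let $v_1,\dots,v_{M+1}=x$ be the path to $x$. The correct label is $v_h$.

The pair consisting of the heirs and $x$ is uniform subject to
$$v_h^+\ne v_{h+1},\qquad v_i^+=v_{i+1}\quad(h<i\le M).$$
Hence $x$ is a uniform leaf. Given $x$, the heirs of nodes off its path are independent and uniform, and independent of the heirs on its path.

Define a reference experiment $Q$ that does not depend on $h$. Draw a uniform leaf $x$ and uniform heirs for the nodes off its path. Sample all classes off the path as usual, which uses only these heirs. For each class $v_i$ on the path, draw $N$ examples $\mathrm{end}(u)$, with $u$ uniform among the children of $v_i$ other than $v_{i+1}$. This also uses only heirs off the path.

Couple $Q$ to experiment $h$ by using the same $x$, the same heirs off the path and the same examples for classes off the path. For an example of class $v_i$, the two experiments choose $u$ uniformly after excluding $v_{i+1}$ and $v_i^+$, respectively. These choices can be coupled to agree except with probability $1/(b-1)$. When they agree, the examples agree.

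The two laws of the sample together with $x$ are therefore within $MN/(b-1)$ in total variation. It follows that
$$a_h\le\mathbb E_Q\,\pi_{v_h}(x)+\frac{MN}{b-1}.$$
Sum over $h$ and use $\sum_h\pi_{v_h}(x)\le\ell$. ∎

### A.5 Proof of Theorem 3

**(a)** Put $n=\lfloor N/2\rfloor$. Choose a head with training margin at least $\gamma$, and centers whose balls contain the training points. Then $G_k(\gamma)=1$ for all $k$. Fix $\eta<\gamma/4$ so small that $\lfloor s/(\gamma-4\eta)\rfloor=L$, and take $\delta=1/K$. Then $\varepsilon\to0$. Corollary 1(b) gives lists of at most $L$ labels with expected worst-class accuracy $1-o(1)$.

Lemma 3 with $S=[K]$ shows that the argmax has average held-out accuracy at least $1-\varepsilon$, with probability at least $1-\delta/2$. The head is independent of the held-out data, so its expected overall test accuracy is $1-o(1)$.

The hypothesis gives $La\le1$. Assign probability $a$ to each label in the list, and assign the remaining probability, at least $1-La$, to the argmax. The expected worst-class accuracy is at least $a-o(1)$. The expected overall accuracy is at least $a+(1-La)-o(1)\ge A-o(1)$.

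**(b)** Apply Theorem 2 with $M=L-6$, all $\gamma_h=\gamma$, and $b=\lfloor K^{1/(M-1)}\rfloor-1$. The tree has at most $(b+1)^{M-1}\le K$ classes, and every instance belongs to $\mathcal P_K(\gamma,s)$. Also $N/b\to0$ and $|V_M|=(1-o(1))K$.

If $(A,a)$ is attainable, then $a_M\ge A-o(1)$ and $a_h\ge a-o(1)$ for all $h$. Thus $A+(M-1)a\le1$. For lists with $\ell=M-1$, the same theorem gives $Ma\le M-1$.

**(c)** Apply Lemma 3 with $n=N$, radius 1, centers 0, $\eta=\gamma_0/5$, $\delta=1/K$ and a held-out sample used only for the analysis. As in (a), the expected overall accuracy is $1-o(1)$, uniformly over instances.

Now apply Theorem 2 with $M=2$, $b=K-1$ and $\gamma_1=\gamma_2=\gamma$. We have $a_2=1-o(1)$ and $a_1+a_2\le1+4N/(K-2)$. Hence $a_1=o(1)$. Some realization of the instance gives the root class expected accuracy at most $a_1$.

**(d)** Take orthonormal vectors $e_1,\dots,e_K,e'_1,\dots,e'_K$, a uniformly random permutation $\sigma$, and a fixed $\rho\in(0,1)$. Class $k$ puts mass $\rho$ at $se_k$ and mass $1-\rho$ at $se'_{\sigma(k)}$. The weights $(e_k+e'_{\sigma(k)})/\sqrt2$ have margin $s/\sqrt2\ge\gamma$.

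Let $R$ be the set of classes whose examples all equal $se_k$. Its size is binomial with mean $K\rho^N\to\infty$. Given the sample, $\sigma$ is a uniform bijection from $R$ onto the indices $j$ for which $se'_j$ was not seen. Therefore the conditional expectation of $\sum_{k\in R}\pi_k(se'_{\sigma(k)})$ is at most one. Bounding the minimum by the average over $R$ gives
$$\mathbb E\min_k\mathrm{acc}_k\le\rho+\mathbb E\frac1{\max\{1,|R|\}}=\rho+o(1).$$
Since $\rho$ is arbitrary, the claim follows. ∎

### A.6 Proof of Proposition 1

In the proof of Lemma 3, let a test first choose one of the $e^H$ approximating encoders $\tilde\phi$. Apply Lemma 2 to the points $\tilde\phi(x)$, and evaluate (3) at those points.

Each logit is now approximated within $2\eta$. An anchor $c_k$ is within $\eta$ of the corresponding convex combination of approximating features, so $\tilde c_k$ can be chosen within $2\eta$ of $c_k$. Distances to the anchor are thus approximated within $3\eta$. Both expressions in (3) change by at most $5\eta$. Replacing $2\eta$ by $5\eta$ in $\lambda_k$ and $\nu_k$ gives the same conclusions with $10\eta$ in place of $4\eta$.

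For $|S|=m$, use the deviation $\varepsilon_m=\varepsilon+\sqrt{2H/(nm)}$. Since
$$nm\varepsilon_m^2/2\ge nm\varepsilon^2/2+H,$$
this absorbs the extra factor $e^H$ in the union bound. The class in position $m$ has $|S(k)|=m$, and hence deficit at most $\varepsilon_m$. The argument of Section A.3 is unchanged, because the encoder is independent of the held-out data.

For the last claim, take the labels with $\pi_j(x)\ge(\theta-10\eta)/s$ and add all classes in positions $m\le2H/(n\tau^2)$. The added classes have accuracy one. For the others, the square-root term is less than $\tau$. ∎

### A.7 Proof of Proposition 2

**Achievability.** For a random vector $X$ in the unit ball of the $p$-norm, applying the definition of $\alpha_p$ to each coordinate gives
$$\mathbb E\|X-\mathbb EX\|_p\le\Big(\sum_i\mathbb E|X_i-\mathbb EX_i|^p\Big)^{1/p}\le\alpha_p.$$
So Lemma 1 applies with $s=\alpha_p$, and the ball condition can be dropped from $G_k$.

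We replace Lemma 2(a) by Theorem 4 of Zhang (2002). It states that, on $m$ points of $p$-norm at most one, the functionals with $\|w\|_q\le1$ have a uniform $\eta$-cover whose base-two logarithmic size is at most
$$36(p-1)\eta^{-2}\log_2\big(2\lceil4/\eta+2\rceil m+1\big).$$
Lemma 2(b) holds with $T=\lceil4p/\eta^2\rceil$, because symmetrization and Khintchine's inequality bound the expected error of the average by $2\sqrt{p/T}$.

Hölder's inequality gives $f_j(x)\le f_j(c)+\|x-c\|_p$. Sections A.2 and A.3 therefore apply with $\varepsilon=O_{p,\eta}(\sqrt{\ln(nK/\delta)/n})$. Section A.5(a) then gives worst-class accuracy $1/L$.

**Converse.** Put $M=L-26$. Since $(M+25)\gamma<\alpha_p$, there is a finitely valued $X$ with $\|X\|_p=1$ and
$$\alpha:=\|X-\mathbb EX\|_p\ge(M+25)\gamma.$$
By duality, there is a finitely valued $Y$ with $\|Y\|_q=1$ and $\operatorname{Cov}(X,Y)=\alpha$.

Use the tree and coefficients (5) with all $\gamma_h=1$. Give each remaining class a separate path of $M+1$ nodes, coefficient one on each of them, and a point mass at its leaf. The resulting scores $g_v$ have margin at least one.

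On a finite probability space $\Omega$, take an independent copy $(X_u,Y_u)$ of $(X,Y)$ for each node, and one further independent copy $Y_*$ of $Y$. Give $[M+1]$ the uniform measure, and define functions on $[M+1]\times\Omega$ by
$$\phi(x)(i,\cdot)=X_{v_i},\qquad w_v(i,\cdot)=Y_*+\sum_{|u|=i}\beta_{v,u}(Y_u-Y_*),$$
where $v_1,\dots,v_{M+1}$ is the path to $x$. Rescaling coordinates identifies these functions with finite-dimensional vectors, preserving their norms and pairing. We have $\|\phi(x)\|_p=1$ and
$$\langle w_v,\phi(x)\rangle=\mathbb EX\,\mathbb EY+\frac{\alpha\,g_v(x)}{M+1}.$$

For each $v$, every level has at most one nonzero coefficient. That coefficient is one, except on at most two levels, where it lies in $\{-2,2,3\}$. The corresponding components of $w_v$ have $q$-norm one and at most five, respectively. Since $q\le2$,
$$\|w_v\|_q\le\Big(1+\frac{2(5^q-1)}{M+1}\Big)^{1/q}\le1+\frac{2(5^q-1)}{q(M+1)}\le\frac{M+25}{M+1}.$$
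Dividing all weights by this bound leaves margin at least $\alpha/(M+25)\ge\gamma$.

The features do not depend on the heirs, so the coupling in Section A.4 applies unchanged. With $b$ as in Section A.5(b), it gives expected worst-class accuracy at most $1/M+o(1)$. ∎

## B Limitations

The guarantees are distribution-free and can be pessimistic. On benign data the argmax may be far more accurate than priority decoding, and we report no experiments. The single-label predictor is randomized, although the lists are deterministic. The lower bounds use high dimension and many more classes than examples per class. They determine $1/a^*$ only up to an additive six, and we have not optimized the rate at which the error terms vanish.
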